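\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bfa}{{\boldsymbol a}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Poi}{\mathsf{Poi}}

\begin{document}

\title{\textbf{The Optimal Fraction of Misidentified Reads in Data-Driven Bee Identification over the Erasure Channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the data-driven bee identification model of Singhvi et al.\ (2023). Each of the $2^n$ binary addresses of length $n$ carries $\beta n$ uniformly random data bits, and each strand is read $N$ times through a binary erasure channel with erasure probability $p$. Identifying every read requires $N=\Omega(n)$. We determine what can be achieved with fewer reads, for fixed $p$ and $\beta$.

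Let $\beta>p/(1-p)$, $\log N=o(n)$ and $np^N\to\lambda<\infty$. We prove that the optimal fraction of misidentified reads tends to a value $\varphi(\lambda)$ given by a distributional fixed-point equation. With high probability no decoder beats this value by a constant, and a message-passing decoder attains it. The function $\varphi$ vanishes exactly for $\lambda\le\ln 2$ and grows quadratically just above this point. Hence $\lceil\log_{1/p}(n/\ln 2)\rceil$ reads per strand suffice to identify almost all reads, and $\ln 2$ cannot be replaced by a larger constant. If $\beta<p/(1-p)$ or $np^N\to\infty$, every decoder misidentifies almost all reads.
\end{abstract}

\section{Introduction}

DNA is a dense and long-lived storage medium, and many experiments have followed the early demonstrations in \cite{Church,Goldman}; a survey is given in \cite{SH}. A file is written onto many short \emph{strands}, which are kept in no particular order, and sequencing returns several noisy \emph{reads} of each. Every strand therefore begins with an address. Since addresses are corrupted along with the data, the receiver has to decide which address each read came from.

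This is a form of the bee identification problem of Tandon et al.~\cite{TTV}. Matching algorithms for it were given in \cite{KVY}, and several reads per strand were treated in \cite{CKVY}, using only the addresses. Singhvi et al.~\cite{SBKY} let the receiver use the data as well. They consider uncoded addresses of length $n$, random data of length $\beta n$ and the erasure channel, and ask when \emph{all} reads can be identified. Their Theorem~1 uses about $n/\log_2(1/p)$ reads per strand. The same question for deletions is studied in \cite{Del}, and error exponents for clustering reads are studied in \cite{CW}.

For identifying all reads, $N=\Omega(n)$ reads per strand are unavoidable. There are $2^{n-1}$ pairs of addresses that differ only in the first position. Each pair, independently, loses this position in all of its reads with probability $p^{2N}$, and its two addresses can then be interchanged. However, such failures affect few strands, and an outer code can tolerate them.

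In this work, we find how far $N$ and $\beta$ can be reduced when the goal is to identify most of the reads. For $\beta>p/(1-p)$ and $\log N=o(n)$, almost all reads can be identified if and only if $\limsup np^N\le\ln 2$. So the number of reads drops from linear to logarithmic in $n$. Beyond this threshold we determine the optimal fraction of errors. At the threshold itself, half of the strands have an address bit that is erased in every read, and labelling each strand separately would misidentify a fraction $1-1/\sqrt2\approx0.29$ of the reads.

Once the reads are grouped by strand, labelling the groups is a planted matching problem. The closest earlier results concern graphs with independent edges. Moharrami et al.~\cite{MMX} found the accuracy of maximum-likelihood decoding for exponential weights. Semerjian et al.~\cite{SSZ} predicted the threshold and the optimal accuracy by the non-rigorous cavity method, and our fixed-point equation is the analogue of theirs. Ding et al.~\cite{DWXY} proved the predicted threshold. Their converse closes paths into cycles using independent random edges between arbitrary vertices. Such edges are not available here, because the neighbours of a group form a small subcube of $\{0,1\}^n$. Geometry can matter: for point sets on a line, Fan et al.~\cite{FWY} show that the posterior of a partial matching is locally computable, while a perfect matching needs a global step.

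The main difficulty is thus to show that the constraint that every address is used gives no long-range information. We hide a small fraction of the strands, which relaxes the constraint, and compensate the receiver by revealing the labels of a larger but still small fraction. This step adapts the pinning argument of Montanari~\cite{Mon}. We then show that an informed and an uninformed boundary lead to the same error, a strategy used for block models in \cite{ACGP}. We also use the standard recursion for matchings on trees \cite{BLS,Von}, density evolution with the degradation order \cite{RU}, and Krasnosel'skii's uniqueness argument for monotone concave maps \cite{Kra}.

\section{Problem Formulation}
\label{sec:prob}

Fix $0<p<1$ and $\beta>0$. Let $C=\{0,1\}^n$, $M=2^n$ and $L=\lceil\beta n\rceil$. Every address $\bfx\in C$ is followed by an independent uniform data word in $\{0,1\}^L$. Each of these strands is sent $N$ times through $\mathsf{BEC}(p)$, and the $MN$ reads are listed in uniformly random order. Let $\pi(j)\in C$ be the address of the $j$-th read. The $N$ reads of a strand form its \emph{cluster}, and the clusters form the \emph{true partitioning}.

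A \emph{decoder} is any map, possibly randomized, from the list of reads to a guess $\widehat\pi\in C^{MN}$. Its \emph{misidentified fraction} is
\[
F\triangleq\frac{|\{j:\widehat\pi(j)\ne\pi(j)\}|}{MN}.
\]
Problem~1 of \cite{SBKY} asks when $F=0$ is achievable. We consider its quantitative version.

\begin{problem}\label{prob}
Given $p$, $\beta$ and $N$, find the smallest value of $F$ that is achievable with high probability as $n\to\infty$. In particular, find when $F\to0$ is achievable.
\end{problem}

Limits are taken along any sequence of pairs $(n,N)$ with $n\to\infty$. We use the conventions $1/0=\infty$ and $1/\infty=0$, and empty sums are zero. For $\lambda>0$, let
\[
K\sim\Poi(\lambda),\qquad D\triangleq2^K-1,\qquad \Delta\triangleq\E[D]=e^\lambda-1 .
\]
When $np^N\to\lambda$, the variable $K$ describes the number of address bits erased in all reads of a cluster, and $D$ the number of wrong addresses that fit the cluster.

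\begin{definition}\label{def:phi}
Let $\xi\ge0$ be a random variable with $\E[\xi]\le1$, and let $\xi_1,\xi_2,\ldots$ be independent copies of it, independent of $K$. Put $\Sigma=\xi_1+\cdots+\xi_D$. Let $B$ be the sum of the reciprocals of the points of an independent Poisson process on $(0,\infty)$ with intensity $y\,P(\Sigma\in dy)$. Consider the equation in distribution
\begin{equation}\label{eq:rde}
\xi\overset{d}{=}\frac{\Sigma}{1+\Sigma B}.
\end{equation}
For $\lambda>\ln2$, let $\xi$ be its unique solution that is not almost surely zero (see Proposition~\ref{prop:fp}), and set
\begin{equation}\label{eq:phi}
\varphi(\lambda)\triangleq\E\Big[2^{-K}\Big(\sum_{j=1}^{2^K}\xi_j-\max_{1\le j\le2^K}\xi_j\Big)\Big].
\end{equation}
For $0\le\lambda\le\ln2$, set $\varphi(\lambda)\triangleq0$.
\end{definition}

Section~\ref{sec:fp} analyses equation \eqref{eq:rde}, and Section~\ref{sec:local} connects it to the graph between clusters and addresses. Section~\ref{sec:lower} proves the lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:none}). Section~\ref{sec:alg} gives a decoder that attains $\varphi(\lambda)$ (Theorem~\ref{thm:upper}) and deduces the threshold (Corollary~\ref{cor}).

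\section{The Fixed-Point Equation}
\label{sec:fp}

In this section, $\lambda>0$ is fixed. We work with measures $\mu$ on $(0,\infty)$ that have finite mass $|\mu|$ and finite first moment $\overline\mu$, and write $\mu(f)=\int f\,d\mu$. For a random variable $\xi\ge0$, let $[\xi]$ be the restriction of its law to $(0,\infty)$. This determines the law, and every $\mu$ with $|\mu|\le1$ arises in this way. Let
\[
\cW\triangleq\{\mu:|\mu|\le1,\ \overline\mu\le1\},
\]
and let $\iota$ be the unit mass at $1$. For $\mu=[\xi]\in\cW$, denote the right side of \eqref{eq:phi} by $\err(\mu)$.

We need two operations. The \emph{dual} $\mu^*$ is defined by $\mu^*(f)=\int xf(1/x)\,d\mu(x)$. Duality is a linear involution that exchanges mass and first moment. For $\mu=[\xi]$ and an independent nonnegative integer variable $J$ of finite mean, the \emph{random sum} is $\Su_J\mu\triangleq[\xi_1+\cdots+\xi_J]$.

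Let $0<\kappa\le1$, $0\le\delta\le1-\kappa$ and $\mu\in\cW$. Take independent variables $\Sigma$ and $B$ with
\begin{equation}\label{eq:SB}
[\Sigma]=\Su_D\mu,\qquad [B]=\Su_{\Poi(\kappa\Delta)}\,\omega,\qquad\text{where }\omega\triangleq\Delta^{-1}[\Sigma]^* .
\end{equation}
This is well defined since $|\omega|=\overline\mu\le1$. For $\kappa=1$, these are the variables of Definition~\ref{def:phi}. Define
\[
\Phi_{\kappa,\delta}\,\mu\triangleq[\delta+B]^* .
\]
The mass of this measure is $\delta+\E[B]$, and its first moment is $P(\delta+B>0)$. Therefore
\begin{equation}\label{eq:moments}
|\Phi_{\kappa,\delta}\,\mu|=\delta+\kappa\,|\Su_D\mu|,\qquad
\overline{\Phi_{\kappa,0}\,\mu}=1-e^{-\kappa\Delta\overline\mu},
\end{equation}
and $\Phi_{\kappa,\delta}$ maps $\cW$ to itself. The first lemma shows in particular that \eqref{eq:rde} is the equation $\mu=\Phi_{1,0}\,\mu$.

\begin{lemma}\label{lem:form}
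Let $\xi'$ equal $1/(\delta+B+1/\Sigma)$ with probability $\kappa$, equal $1/(\delta+B)$ with probability $\delta$, and equal $0$ otherwise, the choice being independent of $(\Sigma,B)$. Then $[\xi']=\Phi_{\kappa,\delta}\,\mu$.
\end{lemma}
\begin{proof}
Since $B$ is a compound Poisson sum, every $g\ge0$ satisfies
\[
\E[Bg(B)]=\kappa\Delta\int y\,\E[g(B+y)]\,d\omega(y)=\kappa\,\E[g(B+1/\Sigma);\,\Sigma>0].
\]
Given $f\ge0$ with $f(0)=0$, take $g(b)=f(1/(\delta+b))$, with $g(0)=0$ if $\delta=0$. Then $\E[f(\xi')]=\E[(\delta+B)g(B)]=[\delta+B]^*(f)$.
\end{proof}

Next, we order the measures. For $x>0$, let
\[
f_t(x)\triangleq\min\Big\{\frac xt,\frac1{1-t}\Big\}\quad(0<t<1),\qquad f_0(x)\triangleq1,\qquad f_1(x)\triangleq x,
\]
and let $f_t(0)=0$ for all $t$. Since $f_t(x)\le1+x$, the function $t\mapsto\mu(f_t)$ is continuous on $[0,1]$. It is positive if $\mu\ne0$. Write $\mu\preceq\nu$ if $\mu(f_t)\le\nu(f_t)$ for all $t$. Equivalently, $\int\min\{x,z\}\,d\mu\le\int\min\{x,z\}\,d\nu$ for all $z>0$. These integrals determine the measure, so $\preceq$ is a partial order. The least element of $\cW$ is $0$, and by Jensen's inequality the greatest is $\iota$. Duality preserves the order because
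\begin{equation}\label{eq:dual}
\mu^*(f_t)=\mu(f_{1-t}).
\end{equation}

Convergence of measures will mean convergence against continuous functions with compact support in $(0,\infty)$. For random variables with bounded means, this is the same as convergence in distribution, by tightness. Hence $\cW$ is compact, the order is preserved under limits in $\cW$, and monotone sequences in $\cW$ converge.

\begin{lemma}\label{lem:props}
The following hold on $\cW$.
\begin{enumerate}
\item[(a)] $\Phi_{\kappa,\delta}\,\mu$ is nondecreasing in each of $\mu,\kappa,\delta$ and is jointly continuous.
\item[(b)] $\err$ is nondecreasing and continuous.
\item[(c)] If $\mu\ne0$ and $0<\alpha<1$, then $(\Phi_{\kappa,0}(\alpha\mu))(f_t)>\alpha\,(\Phi_{\kappa,0}\,\mu)(f_t)$ for all $t\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $c\ge0$, we have $\min\{c+x,z\}=\min\{c,z\}+\min\{x,(z-c)^+\}$. Replacing one summand at a time shows that random sums, and the addition of $\delta$, preserve the order. So does duality. Increasing $\kappa$ or $\delta$ increases $\delta+B$ stochastically. For continuity, note that duality is continuous, random sums are continuous in distribution, and all variables in \eqref{eq:SB} have means at most $\max\{\Delta,1/\Delta\}$.

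(b) As a function of $\xi_1$, the quantity $\sum_j\xi_j-\max_j\xi_j$ is a constant plus $\min\{\xi_1,\max_{j\ge2}\xi_j\}$. Replacing one variable at a time gives monotonicity. Moreover,
\begin{equation}\label{eq:pairs}
\sum_j\xi_j-\max_j\xi_j\le\sum_{i<j}\min\{\xi_i,\xi_j\},
\end{equation}
and $\E[\min\{\xi_i,\xi_j\}^2]\le\E[\xi_i\xi_j]\le1$. This gives uniform integrability, and hence continuity, for each value of $K$. The conditional expectation in \eqref{eq:phi} given $K$ is at most $1$, so we may average over $K$.

(c) We first claim that, if $J$ is unbounded and $0<|\nu|\le1$, then
\begin{equation}\label{eq:thin}
(\Su_J(\alpha\nu))(f_t)\ge\alpha\,(\Su_J\nu)(f_t),\quad\text{with strict inequality for }0\le t<1 .
\end{equation}
Let $X$ be a random sum with $[X]=\Su_J\nu$. Keep each summand independently with probability $\alpha$, and call the new sum $X'$. Then $[X']=\Su_J(\alpha\nu)$ and $\E[X'\mid X]=\alpha X$. On $\{X>0\}$ we have $f_t(X')\ge(X'/X)f_t(X)$, because $f_t(x)/x$ is nonincreasing. This inequality is strict when $0<X'<X$ and $X>t/(1-t)$. That event has positive probability since $J$ is unbounded, which proves \eqref{eq:thin}.

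By \eqref{eq:thin} with $J=D$ and monotonicity, $\Phi_{\kappa,0}(\alpha\mu)\succeq(\Su_{\Poi(\kappa\Delta)}(\alpha\omega))^*$. Applying \eqref{eq:dual} and \eqref{eq:thin} to the right side proves (c) for $0<t\le1$. For $t=0$, use the first identity in \eqref{eq:moments} and the strict case of \eqref{eq:thin} with $J=D$.
\end{proof}

These properties yield the following comparison principle.

\begin{lemma}\label{lem:compare}
Let $\mu,\nu\in\cW$ satisfy $\mu\preceq\Phi_{\kappa,0}\,\mu$, $\Phi_{\kappa,0}\,\nu\preceq\nu$ and $\nu\ne0$. Then $\mu\preceq\nu$.
\end{lemma}
\begin{proof}
We may assume $\mu\ne0$. The ratio $\nu(f_t)/\mu(f_t)$ is continuous and positive on $[0,1]$. Let $\alpha>0$ be its minimum, attained at $t$. Then $\alpha\mu\preceq\nu$. If $\alpha<1$, Lemma~\ref{lem:props} gives
\[
\nu(f_t)\ge(\Phi_{\kappa,0}\,\nu)(f_t)\ge(\Phi_{\kappa,0}(\alpha\mu))(f_t)>\alpha\,(\Phi_{\kappa,0}\,\mu)(f_t)\ge\alpha\,\mu(f_t),
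\]
which is a contradiction.
\end{proof}

The sequence $\Phi_{\kappa,0}^r\,\iota$ is nonincreasing in $r$. Its limit, denoted by $\mu_\kappa$, is a fixed point of $\Phi_{\kappa,0}$ and is nondecreasing in $\kappa$. We now locate the transition.

\begin{proposition}\label{prop:fp}
If $\lambda\le\ln2$, then $0$ is the only fixed point of $\Phi_{1,0}$ in $\cW$. If $\kappa\Delta>1$, then $\mu_\kappa$ is the unique nonzero fixed point of $\Phi_{\kappa,0}$ in $\cW$. Thus $\varphi(\lambda)=\err(\mu_1)$. For $\lambda>\ln2$ and $v\triangleq\E[D(D-1)]$,
\[
\frac{\lambda e^{-\lambda}}{2}\Big(\frac{e^\lambda-2}{v+\Delta^2}\Big)^2\le\varphi(\lambda)\le\frac{(e^\lambda-2)^2}{P(K\ge2)} .
\]
In particular, $\varphi(\lambda)>0$ for $\lambda>\ln2$, and $\varphi(\lambda)=\Theta((\lambda-\ln2)^2)$ as $\lambda\downarrow\ln2$.
\end{proposition}
\begin{proof}
By \eqref{eq:moments}, a fixed point of $\Phi_{1,0}$ satisfies
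\begin{equation}\label{eq:surv}
\overline\mu=1-e^{-\Delta\overline\mu},\qquad|\mu|=1-\E\big[(1-|\mu|)^D\big].
\end{equation}
If $\lambda\le\ln2$, then $\Delta\le1$, and the first equation forces $\mu=0$.

Let $\kappa\Delta>1$ and $\alpha=(\Delta-1/\kappa)/(v+\Delta^2)\in(0,1)$. Apply \eqref{eq:SB} to $\mu=\alpha\iota$. Then $|\omega|=\alpha$ and
\[
\Delta\,\omega(\{1\})=P(\Sigma=1)=\E[D\alpha(1-\alpha)^{D-1}]\ge\alpha(\Delta-\alpha v).
\]
Considering the event that $B$ has exactly one nonzero summand, we get
\[
P(B=1)\ge\kappa\alpha(\Delta-\alpha v)e^{-\kappa\Delta\alpha}\ge\kappa\alpha\big(\Delta-\alpha(v+\Delta^2)\big)=\alpha .
\]
Hence $\Phi_{\kappa,0}(\alpha\iota)\succeq\alpha\iota$, and by monotonicity $\mu_\kappa\succeq\alpha\iota\ne0$. Uniqueness follows from Lemma~\ref{lem:compare}. For $\kappa=1$, the lower bound follows from $\err(\alpha\iota)\ge P(K=1)\alpha^2/2$.

For the upper bound, let $\mu=\mu_1$. By \eqref{eq:pairs} and $\E[\min\{\xi_1,\xi_2\}]\le\overline\mu\,|\mu|$, we have $\err(\mu)\le\Delta\,\overline\mu\,|\mu|/2$. In \eqref{eq:surv}, use $1-e^{-y}\le2y/(2+y)$ and $1-(1-y)^D\le Dy-y^2\,\mathbb{I}_{\{D\ge2\}}$. These give $\overline\mu\le2(\Delta-1)/\Delta$ and $|\mu|\le(\Delta-1)/P(K\ge2)$.
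\end{proof}

The next lemma shows that, for small $\delta>0$, iteration from the opposite extreme $0$ produces an error that is nearly as large.

\begin{lemma}\label{lem:stable}
Let $\lambda>\ln2$. For $0<\delta\le1-\kappa$, we have $\lim_{r\to\infty}\err(\Phi^r_{\kappa,\delta}\,0)\ge\err(\mu_\kappa)$. Further, $\err(\mu_\kappa)\to\varphi(\lambda)$ as $\kappa\uparrow1$.
\end{lemma}
\begin{proof}
The sequence $\Phi^r_{\kappa,\delta}\,0$ increases to a fixed point $\nu$ of $\Phi_{\kappa,\delta}$, and $\nu\ne0$ since $\delta>0$. As $\Phi_{\kappa,0}\,\nu\preceq\Phi_{\kappa,\delta}\,\nu=\nu$, Lemma~\ref{lem:compare} gives $\nu\succeq\mu_\kappa$. As $\kappa\uparrow1$, the measures $\mu_\kappa$ increase to a fixed point of $\Phi_{1,0}$. By Proposition~\ref{prop:fp}, this fixed point is nonzero and therefore equals $\mu_1$. Both claims now follow from Lemma~\ref{lem:props}(b).
\end{proof}

\section{Local Structure of the Cluster Graph}
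\label{sec:local}

In this section, we assume $np^N\to\lambda\in(0,\infty)$ and write $\varepsilon=p^N$. For $\bfx\in C$, let $\cE_\bfx$ be the set of address positions erased in all reads of $\bfx$. These sets are independent, and each contains every position independently with probability $\varepsilon$. Let $Q_\bfx$ be the subcube of addresses that agree with $\bfx$ outside $\cE_\bfx$. The \emph{cluster graph} $\cG$ is the bipartite graph that joins the cluster of $\bfx$ to every address in $Q_\bfx$. We say that this cluster \emph{owns} $\bfx$.

\begin{definition}
The random tree $\cT_r$ has clusters at even depths and addresses at odd depths. An address is \textbf{owned} if its parent owns it, and \textbf{foreign} otherwise. The addresses at depth $2r+1$ form the \textbf{boundary} and have no children. All counts below are independent.
\begin{itemize}
\item The root has one owned child and $D$ foreign children.
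\item Every non-boundary address has $\Poi(\Delta)$ children called \textbf{intruders}. An intruder has $D'$ children, where $P(D'=j)=jP(D=j)/\Delta$. One of them is owned and the others are foreign.
\item Every foreign non-boundary address has one more child, its owner, which has $D$ foreign children.
\end{itemize}
\end{definition}

The next lemma shows that $\cG$ looks locally like this tree.

\begin{lemma}\label{lem:local}
Fix $k$ and $r$, and choose $k$ distinct clusters uniformly at random as roots. With probability $1-o(1)$, their balls of radius $2r+1$ in $\cG$ are disjoint trees, and each address in a ball is within Hamming distance $\sqrt n$ of the address owned by its root. The joint law of the balls, with ownership marked, tends in total variation to that of $k$ independent copies of $\cT_r$.
\end{lemma}
\begin{proof}
With probability $1-o(1)$, the addresses of the roots are at mutual distance at least $n/3$. Condition on such addresses and explore breadth first. To \emph{open} $\bfx$ is to look at $\cE_\bfx$, which \emph{discovers} the addresses in $Q_\bfx$. To \emph{scan} a discovered address $\bfa$ is to find and open all unopened $\bfx$ with $\bfa\in Q_\bfx$. We begin by opening the roots, whose numbers of erasures tend to independent copies of $K$. Since $\cT_r$ is almost surely finite, it suffices to analyse one scan when the number of discovered addresses is bounded by a constant.

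Let $A$ be the set of addresses scanned earlier, and let $I$ be the union of the opened sets $\cE_\bfx$. Both have bounded size, and every address in $A$ is opened. Given the past, the unopened sets $\cE_\bfx$ are independent, and each is conditioned on $Q_\bfx\cap A=\emptyset$. This event has probability at least $1-|A|\varepsilon$. So the conditioning multiplies the probability of each remaining value of $\cE_\bfx$ by $1+O(1/n)$.

For every position $i$, without conditioning,
\[
\sum_{\bfx\in C}P(\bfa\in Q_\bfx,\ i\in\cE_\bfx)=2\varepsilon(1+\varepsilon)^{n-1}=O(1/n).
\]
Sum this bound over $i\in I$, and sum its square over all $i$. It follows that, with probability $1-O(1/n)$, the sets opened in the scan are disjoint from $I$ and from one another.

Fix $j\ge1$ and a $j$-set $\cE$ disjoint from $I$. The subcube through $\bfa$ with free positions $\cE$ contains no other discovered address. Indeed, those discovered from the same root differ from $\bfa$ only within $I$, and the rest are far away. Hence each of its $2^j-1$ other addresses $\bfx$ is unopened, and has $\cE_\bfx=\cE$ with conditional probability $(1+o(1))\varepsilon^j(1-\varepsilon)^{n-j}$. The expected number of $\bfx\ne\bfa$ found with $|\cE_\bfx|=j$ therefore tends to $(2^j-1)P(K=j)$.

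These limits sum to $\Delta$, and the expected total is at most $(1+o(1))((1+\varepsilon)^n-1)\to\Delta$. The addresses $\bfx\ne\bfa$ are found independently, each with probability $O(1/n)$. By Poisson approximation, the clusters found converge in law to the intruders of $\bfa$. If $\bfa$ is itself unopened, it is found too, and $|\cE_\bfa|$ tends to an independent copy of $K$.

The new sets have sizes that are bounded in probability. So, with probability $1-o(1)$, the new subcubes meet one another and the discovered addresses only in $\bfa$. Finally, every discovered address differs from that of its root only in opened positions, and the number of these is bounded in probability.
\end{proof}

This explains the constant $\ln 2$. Passing repeatedly from a cluster to the owners of its foreign addresses gives a branching process with mean offspring $e^\lambda-1$. If it dies out, the root is resolved by peeling as in \cite{KVY,SBKY}. To treat the case where it survives, we attach values to the tree.

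Let each non-root cluster of $\cT_r$ independently be \emph{active} with probability $\kappa$, \emph{hidden} with probability $\delta$, and \emph{revealed} otherwise. Given values on the boundary, define $\xi_\bfa\in[0,\infty]$ for the other addresses as follows. If the owner of $\bfa$ is a revealed child of $\bfa$, let $\xi_\bfa=0$. Otherwise, let
\begin{equation}\label{eq:rec}
\xi_\bfa=\bigg(\delta+\sum_{c\text{ active child of }\bfa}\ \Big(\sum_{\bfa'\text{ child of }c}\xi_{\bfa'}\Big)^{-1}\bigg)^{-1}.
\end{equation}
The root \emph{selects} a child of largest value, breaking ties uniformly at random. The next lemma computes the probability that it is wrong.

\begin{lemma}\label{lem:de}
Let $\mu\in\cW$. Suppose that, given the tree and the statuses, the boundary values are independent. Suppose also that foreign ones are finite with $[\xi_\bfa]=\mu$, and that owned ones are positive with $[1/\xi_\bfa]=\mu^*$. Then the root selects a foreign address with probability $\err(\Phi^r_{\kappa,\delta}\,\mu)$.
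\end{lemma}
\begin{proof}
We show that the hypothesis passes to the next level of addresses, with $\Phi_{\kappa,\delta}\,\mu$ in place of $\mu$. Write $\xi_1,\xi_2,\ldots$ for foreign values and $\widehat\xi$ for an owned value. The hypothesis gives, for $g\ge0$,
\begin{equation}\label{eq:bias}
\E[g(\widehat\xi);\,\widehat\xi<\infty]=\E[\xi_1g(\xi_1)].
\end{equation}
The values below an intruder sum to $\Sigma'=\widehat\xi+\xi_2+\cdots+\xi_{D'}>0$. For $f\ge0$ with $f(0)=0$, \eqref{eq:bias} and symmetry give
\[
\E[f(1/\Sigma')]=\sum_j\frac{jP(D=j)}\Delta\,\E\Big[\xi_1f\Big(\frac1{\xi_1+\cdots+\xi_j}\Big);\,\xi_1>0\Big]
=\frac1\Delta\E[\Sigma f(1/\Sigma);\,\Sigma>0]=\omega(f).
\]
There are $\Poi(\kappa\Delta)$ active intruders, so their contribution to \eqref{eq:rec} is distributed as $B$. For an owned address, we obtain $[1/\xi_\bfa]=[\delta+B]=(\Phi_{\kappa,\delta}\,\mu)^*$. For a foreign address, the three statuses of its owner give the three cases of Lemma~\ref{lem:form}. Hence $\xi_\bfa$ is finite and $[\xi_\bfa]=\Phi_{\kappa,\delta}\,\mu$.

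By induction, the children of the root satisfy the hypothesis with $\Phi^r_{\kappa,\delta}\,\mu$. The root is correct when $\widehat\xi=\infty$. By \eqref{eq:bias}, its error probability is therefore $\E[\xi_1;\text{ index $1$ is not selected}]$, where the selection is among independent foreign values $\xi_1,\ldots,\xi_{2^K}$. Averaging over the $2^K$ indices gives the right side of \eqref{eq:phi}.
\end{proof}

\section{Lower Bounds for All Decoders}
\label{sec:lower}

In this section, we bound $F$ from below. We first give the receiver the true partitioning, with the clusters numbered $1,\ldots,M$ uniformly at random. Let $\sigma(i)$ be the address, or \emph{label}, of cluster $i$, and let $Y_i=Q_{\sigma(i)}$. The data and the erasure patterns of the numbered clusters are independent of $\sigma$. So everything the receiver sees can be generated from $Y_1,\ldots,Y_M$ and independent randomness.

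Let $g_k$ be the largest probability of guessing $\sigma(1),\ldots,\sigma(k)$ from $Y_1,\ldots,Y_M$. By symmetry, the same value applies to any $k$ clusters. Now $(1-F)^k$ is the chance that $k$ independently sampled reads are all identified correctly, and two such reads share a cluster with probability $1/M$. Hence every decoder satisfies
\begin{equation}\label{eq:moment}
\E[(1-F)^k]\le g_k+k^2/M .
\end{equation}

Fix $0<\tau,\delta<1/2$ and let $b=\lfloor\tau M/k\rfloor$, with $M$ large enough that $b\ge1$. Define $g_k(\tau,\delta)$ like $g_k$, with two changes. The last $\lfloor\delta M\rfloor$ clusters are \emph{hidden}, so their subcubes are not observed. Clusters $k+1,\ldots,bk$ are \emph{revealed}, so their labels are given. The next lemma shows that the second change compensates for the first. Here $h$ is the binary entropy function in nats.

\begin{lemma}\label{lem:trade}
We have $g_k\le g_k(\tau,\delta)+\sqrt{Mh(\delta)/(2b)}$.
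\end{lemma}
\begin{proof}
Let $\mathbf Y$ be the list of subcubes that are not hidden, and let $U$ be the unordered set of labels of the hidden clusters. Then $H(U)\le Mh(\delta)$. Given $U$, the hidden subcubes are independent of $\mathbf Y$ and the other labels. So, for guessing labels that are not hidden, $(\mathbf Y,U)$ is at least as useful as $Y_1,\ldots,Y_M$.

Split the first $bk$ labels into consecutive blocks $X_1,\ldots,X_b$ of length $k$. By the chain rule,
\[
\sum_{j=1}^b I(X_j;U\mid\mathbf Y,X_1,\ldots,X_{j-1})\le H(U),
\]
so the $j$-th term is at most $Mh(\delta)/b$ for some $j$. Put $V=(\mathbf Y,X_1,\ldots,X_{j-1})$. By Pinsker's inequality, the law of $(X_j,U,V)$ is within total variation distance $\sqrt{Mh(\delta)/(2b)}$ of the law $P_VP_{X_j|V}P_{U|V}$.

Under the first law, $X_j$ can be guessed from $(U,V)$ with probability at least $g_k$. Under the second, $U$ is of no help. The chance of guessing $X_j$ from $V$ is at most the chance of guessing it from $\mathbf Y$ and all the other blocks, which is $g_k(\tau,\delta)$ by symmetry.
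\end{proof}

With some clusters hidden, we can bound the guessing probability by a computation on the tree.

\begin{lemma}\label{lem:genie}
Let $np^N\to\lambda\in(0,\infty)$ and $\kappa=1-\tau-\delta$. For every fixed $r$,
\[
\limsup g_k(\tau,\delta)\le\big(1-\err(\Phi^{r+1}_{\kappa,\delta}\,0)\big)^k .
\]
\end{lemma}
\begin{proof}
Take clusters $1,\ldots,k$ as roots, and call a cluster active if it is neither hidden nor revealed. Call it \emph{free} if it is joined to a root by a path of length at most $2r$ all of whose clusters are active. The set of free clusters is determined by $\mathbf Y$. Tell the receiver the labels of all clusters that are neither free nor hidden, and call these addresses \emph{blocked}. This can only help.

The likelihood of a subcube is the same for all addresses in it. Therefore the posterior is uniform over the injective assignments of the free clusters to adjacent unblocked addresses.

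Suppose that the balls of Lemma~\ref{lem:local} are disjoint trees. Then the posterior is a product over the roots. Let $\bfa$ be a child of a free cluster, and let $Z_\bfa$ be the number of assignments of the free clusters below $\bfa$. The true assignment shows that $Z_\bfa\ge1$. Let $q_\bfa$ be the fraction of these assignments that leave $\bfa$ unused, with $q_\bfa=0$ if $\bfa$ is blocked.

For a free child $c$ of an unblocked address $\bfa$, the subtree of $c$ has $\prod_{\bfa'}Z_{\bfa'}$ assignments in which $c$ takes $\bfa$, where $\bfa'$ runs over the children of $c$. It has $\sum_{\bfa'}q_{\bfa'}$ times as many in which $c$ does not take $\bfa$. At most one child can take $\bfa$, so
\[
q_\bfa=\Big(1+\sum_c\Big(\sum_{\bfa'}q_{\bfa'}\Big)^{-1}\Big)^{-1}.
\]
Thus $\xi_\bfa=q_\bfa/\delta$ obeys \eqref{eq:rec}. The posterior probability that a root has label $\bfa$ is proportional to $q_\bfa$. So the optimal guess lets each root select a child of largest value.

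The statuses of the non-root clusters are assigned to their addresses uniformly, with fixed counts and independently of $\cG$. On a bounded set of addresses, they are asymptotically independent with probabilities $\kappa$, $\delta$ and $\tau$. Consider a boundary address with a free parent. If it is owned, its value is $1/\delta$. If it is foreign, its owner lies outside the balls, so its value is $1/\delta$ when the owner is hidden and $0$ otherwise. Other boundary values do not affect the roots. This is the hypothesis of Lemma~\ref{lem:de} with $\mu=[\delta]^*=\Phi_{\kappa,\delta}\,0$. The result follows from Lemmas~\ref{lem:local} and~\ref{lem:de}.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{thm:lower}
Let $np^N\to\lambda\in[0,\infty)$. For every data length, every decoder and every $\eta>0$,
\[
P\big(F\le\varphi(\lambda)-\eta\big)\to0 .
\]
This holds even if the decoder is given the true partitioning.
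\end{theorem}
\begin{proof}
There is nothing to prove unless $\lambda>\ln2$. Combine Lemmas~\ref{lem:trade} and~\ref{lem:genie}, and let $r\to\infty$ using Lemma~\ref{lem:stable}. This gives
\[
\limsup g_k\le\big(1-\err(\mu_{1-\tau-\delta})\big)^k+\sqrt{kh(\delta)/(2\tau)} .
\]
Take $\tau=\sqrt{h(\delta)}$ and let $\delta\to0$. By Lemma~\ref{lem:stable} again, $\limsup g_k\le(1-\varphi(\lambda))^k$. By \eqref{eq:moment} and Markov's inequality,
\[
\limsup P\big(F\le\varphi(\lambda)-\eta\big)\le\Big(\frac{1-\varphi(\lambda)}{1-\varphi(\lambda)+\eta}\Big)^k .
\]
Finally, let $k\to\infty$.
\end{proof}

When the data are too short or the reads too few, a counting argument suffices.

\begin{theorem}\label{thm:none}
If $\beta<p/(1-p)$, with $N$ arbitrary, or if $np^N\to\infty$, then $F\to1$ in probability for every decoder.
\end{theorem}
\begin{proof}
Consider $T=MN'$ items whose labels are uniform subject to each address being used $N'$ times. Suppose that each label is observed independently through the same channel. Let $\rho$ be the best probability of guessing a single uniform label from its observation.

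If the labels were independent and uniform, all labels in a given set of $j$ items would be guessed with probability at most $\rho^j$. So at least $\eta T$ guesses would be correct with probability at most $2^T\rho^{\eta T}$. Independent labels use each address $N'$ times with probability $T!/((N'!)^MM^T)\ge e^{-T}$. Hence, for the actual labels, at least $\eta T$ guesses are correct with probability at most $(2e\rho^\eta)^T$. If $\rho\to0$, the fraction of correct guesses tends to $0$ in probability.

If $\beta<p/(1-p)$, give the decoder the data of every address, and let the items be the reads. A given set of $u$ unerased positions allows at most $2^u$ outputs, so $\rho\le\E[\min\{1,2^{u-n}\}]$ for all data. This tends to $0$, because $u/n\to(1-p)(1+\beta)<1$ in probability.

If $np^N\to\infty$, let the items be the clusters, observed through $Y_i$. Label each cluster by the decoder's guess for a random one of its reads. The expected fraction of correct labels is $\E[1-F]$, and $\rho=(1-p^N/2)^n\to0$.
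\end{proof}

\section{The Cluster-and-Propagate Algorithm}
\label{sec:alg}

In this section, we attain the bound of Theorem~\ref{thm:lower} for every $\beta>p/(1-p)$. We group the reads by testing tuples rather than pairs. The benefit of using many noisy copies jointly is also studied in multi-view matching \cite{WH}. Let
\[
m\triangleq n+L,\qquad\gamma\triangleq\frac14\Big(1-p-\frac1{1+\beta}\Big)>0 .
\]
Fix an integer $s\ge2$ such that $p^{s/j}\le\gamma(j-1)$ for all $j\ge2$. Such an $s$ exists, since the condition is automatic for $j\ge1+1/\gamma$. For a set $A$ of reads, let $u(A)$ be the number of positions, out of $m$, that are unerased in at least one read of $A$.

\begin{definition}
A set $A$ of reads is \textbf{consistent} if no two of its reads show different bits in the same position. It is \textbf{typical} if $u(A')\ge(1-p^{|A'|}-\gamma)m$ for all nonempty $A'\subseteq A$. A \textbf{witness} is a consistent typical set of $s$ reads.
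\end{definition}

\begin{algorithm}[H]
\caption{Cluster-and-Propagate with $r$ rounds}
\label{alg}
\begin{algorithmic}[1]
\State Join two reads whenever they lie in a common witness.
\State Keep each connected component that is consistent, has exactly $N$ reads, and has at most $\sqrt n$ address positions erased in all of them.
\State Join each kept component $c$ to the addresses $\bfa$ that fit all its reads, and set $\xi_{\bfa\to c}=1$.
\For{$r$ rounds, on all edges simultaneously}
\State $\xi_{\bfa\to c}\gets\Big(\sum_{c'\sim\bfa,\,c'\ne c}\big(\sum_{\bfa'\sim c',\,\bfa'\ne\bfa}\xi_{\bfa'\to c'}\big)^{-1}\Big)^{-1}$
\EndFor
\State Label the reads of each kept $c$ by a neighbour $\bfa$ that maximizes $\xi_{\bfa\to c}$, breaking ties uniformly. Label the other reads arbitrarily.
\end{algorithmic}
\end{algorithm}

For $r\le n$, the running time is polynomial in $MN$, with a degree that depends on $p$ and $\beta$. Call a strand \emph{good} if every $s$ of its reads form a witness and no witness contains both one of its reads and a read of another strand. Call it \emph{bad} otherwise. If $N\ge s$, the cluster of a good strand is a connected component in Step~1. The next lemma shows that bad strands are rare.

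\begin{lemma}\label{lem:good}
Let $\beta>p/(1-p)$ and $\log N=o(n)$. There is a constant $c_0>0$ such that the expected number of bad strands is at most $M2^{-c_0n}$ for large $n$.
\end{lemma}
\begin{proof}
Reads of one strand are always consistent. By Hoeffding's inequality, a given strand has an atypical $s$-set with probability at most $N^s2^se^{-2\gamma^2m}$.

Now consider an $s$-set $A$ made of parts $A_1,\ldots,A_j$ from $j\ge2$ different strands. Its largest part has at least $s/j$ reads. So, if $A$ is typical,
\begin{align*}
\sum_{i=1}^ju(A_i)-u(A)&\ge m\big((j-1)(1-p)-p^{s/j}-j\gamma\big)\\
&\ge m(j-1)(1-p-3\gamma)\ \ge\ (j-1)(n+\gamma m).
\end{align*}
Fix typical erasure patterns. If the $j$ strands were independent uniform words of length $m$, then $A$ would be consistent with probability $2^{u(A)-\sum_iu(A_i)}$. Hence the probability of consistency, summed over all $j$-tuples of distinct addresses, is at most
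\[
M^j\,2^{-(j-1)(n+\gamma m)}\le M2^{-\gamma m}.
\]
The law of the erasure patterns does not depend on the addresses. There are at most $2^sN^s$ choices of the part sizes and of the reads within the strands. So the expected number of such witnesses is at most $2^sN^sM2^{-\gamma m}$, and each involves at most $s$ strands. Since $N^s=2^{o(n)}$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\beta>p/(1-p)$, $\log N=o(n)$ and $np^N\to\lambda\in[0,\infty)$. If $r\to\infty$ sufficiently slowly, then Algorithm~\ref{alg} achieves $F\to\varphi(\lambda)$ in probability.
\end{theorem}
\begin{proof}
Since $np^N$ is bounded, $N\ge s$ for large $n$. If $\lambda=0$, a uniformly chosen strand $\bfx$ is good and has $Q_\bfx=\{\bfx\}$ with probability $1-o(1)$. Its reads are then labelled correctly. So assume $\lambda>0$.

Call a kept component \emph{false} if it is not a cluster. A false component consists of $N$ reads of bad strands, so there are at most as many false components as bad strands. Call an address \emph{spoiled} if it is adjacent to a false component, or if it lies in $Q_\bfx$ for a bad strand $\bfx$ with $|\cE_\bfx|\le\sqrt n$. By Lemma~\ref{lem:good}, the expected number of spoiled addresses is at most $M2^{-c_0n+\sqrt n+1}$.

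The model is invariant under adding a fixed vector to all addresses, so all addresses are spoiled with the same probability. A Hamming ball of radius $\sqrt n$ has $2^{o(n)}$ points. Hence, with probability $1-o(1)$, no address within this distance of a uniformly chosen $\bfx$ is spoiled.

Fix $r$, and consider the ball of radius $2r+1$ around the cluster of $\bfx$ in $\cG$. By Lemma~\ref{lem:local}, with probability $1-o(1)$, it is a tree, it contains no spoiled address, and each of its clusters has at most $\sqrt n$ erased address positions. In that case, all its clusters are kept and no false component touches it. So it is also the corresponding ball in the graph of Step~3. On this tree, Steps~4--6 carry out \eqref{eq:rec} with $\kappa=1$, $\delta=0$ and boundary values $1$. Since $\iota^*=\iota$, Lemmas~\ref{lem:local} and~\ref{lem:de} give $\E[F]\to\err(\Phi^r_{1,0}\,\iota)$.

This limit tends to $\err(\mu_1)=\varphi(\lambda)$ as $r\to\infty$. Therefore $\E[F]\to\varphi(\lambda)$ if $r$ grows slowly enough. Theorem~\ref{thm:lower} gives $\E[(\varphi(\lambda)-F)^+]\to0$, and together these imply $\E|F-\varphi(\lambda)|\to0$.
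\end{proof}

\begin{corollary}\label{cor}
Let $\beta>p/(1-p)$ and $\log N=o(n)$. There are decoders with $F\to0$ in probability if and only if $\limsup np^N\le\ln2$. In particular, $N=\lceil\log_{1/p}(n/\ln2)\rceil$ suffices, while $N\le\log_{1/p}(n/\ln2)-\eta$ does not, for any fixed $\eta>0$.
\end{corollary}
\begin{proof}
For each $(n,N)$, take a decoder that minimizes $\E[F]$. Every subsequence has a further subsequence along which $np^N$ converges in $[0,\infty]$. By Theorems~\ref{thm:lower}--\ref{thm:upper} and Proposition~\ref{prop:fp}, $\E[F]\to0$ along it exactly when the limit is at most $\ln2$.
\end{proof}

Theorems~\ref{thm:lower}--\ref{thm:upper} answer Problem~\ref{prob} for all $\beta\ne p/(1-p)$ and $\log N=o(n)$. We have not settled the boundary case $\beta=p/(1-p)$, and Algorithm~\ref{alg} makes no attempt to minimize the number of data comparisons.

\end{document}
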